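# Global Landscapes of Score Matching and Global Convergence of Expectation-Maximization in Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the critical points of diffusion score matching for mixed linear regression (MLR) with unknown mixing weights. For the symmetric two-component model with Gaussian covariates, every critical point with a nonzero regression vector is either the ground truth or a strict saddle. This holds at every signal-to-noise ratio and for every weighting of the noise levels, including the weighting that gives the likelihood. As a consequence, population Expectation-Maximization (EM), started from equal weights, converges to the ground truth from every direction that is not orthogonal to it. With $O(d\log^3 d)$ samples and no sample splitting, EM and gradient descent reach the global empirical optimum from a small random start in logarithmically many iterations. We then treat any number of components, without separation. For Gaussian mixtures on the line, score matching has no spurious local minima at any noise level. For arbitrary MLR and Gaussian mixtures in any dimension, we construct score matching objectives with the same property on compact parameter sets. The proofs count the sign changes of the denoising error.

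## 1 Introduction

A regression model with a multimodal response is usually fitted by local search on a nonconvex objective. EM and gradient descent on a diffusion loss are two such methods. The statistical theory of both describes a global optimizer, so it is useful only if local search finds that optimizer.

In MLR, a covariate $\mathbf x\sim\mathcal N(0,I_d)$ generates the response
$$y\mid\mathbf x\sim\sum_{j=1}^k\pi_j^*\,\mathcal N(\langle\beta_j^*,\mathbf x\rangle,1),\tag{1}$$
where the vectors and the positive weights are unknown. The *symmetric model* has $k=2$, vectors $\pm\theta^*$, and weights $(1\pm\tanh\nu^*)/2$. For this model, Luo and Hashemi (2026) proved that the global minimizer of path-integrated score matching is asymptotically efficient. Their convergence theorem for gradient descent concerns the infinite-noise limit, which identifies only the product $\theta^*\tanh\nu^*$.

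> **Questions:** *Does local search on the actual score matching loss, or EM, recover both the regression parameters and the mixing weights? Can score matching be free of spurious local minima for more than two components?*

**EM with unknown weights.** Balakrishnan et al. (2017) proved local convergence of EM for symmetric MLR, and Kwon et al. (2019) proved global convergence. Both assumed known equal weights. Luo and Hashemi (2024) allowed unknown weights in the noiseless limit. Xu et al. (2018) treated unknown weights for symmetric Gaussian mixtures, and Jin et al. (2016) found bad local maxima for three Gaussians with fixed weights. The closest result to our general-$k$ theorem is a recent preprint (arXiv:2612.34252), which proves global convergence of population EM for univariate Gaussian mixtures with free weights.

**Optimization of score matching.** Shah et al. (2023) learned two equally weighted Gaussians by gradient descent at two noise levels. For more components they required separation and a warm start. Zhang et al. (2025) studied a single Gaussian target, and Tyurin (2026) obtained global guarantees for the reverse Fisher divergence. For the usual forward divergence, separated modes make the score insensitive to the weights (Wenliang and Kanagawa, 2020). MLR can be learned in polynomial time by moment methods (Diakonikolas and Kane, 2025; Cao et al., 2026), but those results do not describe these landscapes.

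### 1.1 Technical Overview and Contributions

The score matching gradient is an inner product between the denoising error and a tangent function of the model. We show that the error changes sign so rarely that some tangent function has the same sign everywhere. The gradient therefore cannot vanish.

- **Landscapes at Every Noise Level** (Section 3). For the symmetric model, one descent direction works at all noise levels when $\theta$ is parallel to $\theta^*$. Elsewhere we use strict concavity of the loss in $\langle\theta,\theta^*\rangle$. Both properties survive averaging over noise levels, so they pass to the likelihood (Main Theorem 3.1).
- **Global Convergence of EM and Gradient Descent** (Section 4). Both methods recover the regression vector and the weights at every signal-to-noise ratio (Main Theorem 4.1). On one sample of nearly linear size, they compute the maximum-likelihood and score matching estimators (Main Theorem 4.2).
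- **Any Number of Components** (Section 5). The difference of two scores solves a linear parabolic equation in the noise level, so Sturm's theorem bounds its sign changes. This settles the landscape on the line (Main Theorem 5.1). Selecting covariates or using anisotropic noise then transfers the result to every dimension (Main Theorem 5.3).

**Table 1: Comparison with related work.**

| Work | Model | Weights | Result |
|---|---|---|---|
| Kwon et al. (2019) | Symmetric MLR | Known, equal | Global EM; finite-sample version resamples |
| Luo and Hashemi (2026) | Symmetric MLR | Unknown | Gradient descent at infinite noise |
| Shah et al. (2023) | Gaussian mixture | Known, equal | Score matching; local for $k>2$ |
| arXiv:2612.34252 | Univariate Gaussian mixture | Unknown | Global population EM |
| This work | Symmetric MLR | Unknown | Global EM and score matching; no resampling |
| This work | MLR and Gaussian mixtures, any $k$ | Unknown | Score matching objectives without spurious minima |

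**Organization.** Section 2 defines the objectives. Sections 3–5 state the results and sketch their proofs. Appendices A–D contain the complete proofs.

## 2 Problem Setup

### 2.1 The Symmetric Model and Its Diffusion

Write $\vartheta=(\theta,\nu)$, $\tau=\tanh\nu$ and $A=\langle\theta,\mathbf x\rangle$. A star marks the ground truth. Put $t=\|\theta^*\|>0$ and $c=\langle\theta,\theta^*\rangle$. Then $y=ZA^*+\varepsilon$, where $Z$ is an independent sign with mean $\tau^*$ and $\varepsilon$ is standard Gaussian noise. At retained-signal level $\alpha\in[0,1]$, the diffused response is $y_\alpha=\sqrt\alpha\,y+\sqrt{1-\alpha}\,\xi$, with independent $\xi\sim\mathcal N(0,1)$. Set
$$Y=\sqrt\alpha\,y_\alpha,\qquad T=\tanh(AY+\nu),\qquad T'=1-T^2.$$

### 2.2 Score Matching Losses

The model score is $-y_\alpha+\sqrt\alpha AT$. Up to a parameter-free term, the score matching loss of one observation, normalized by $1/\alpha$, is
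$$\ell_\alpha=\tfrac12A^2-\mathbb E_\xi\big[AyT+(\tfrac12-\alpha)A^2T'\big].\tag{2}$$
Gaussian integration by parts and $\mathbb E[Z\mid\mathbf x,y_\alpha]=T^*$ give
$$\mathcal L_\alpha:=\mathbb E\ell_\alpha=\mathbb E\big[\tfrac12A^2T^2-ZAA^*T\big]=\tfrac12\mathbb E(AT-A^*T^*)^2+\text{const}.\tag{3}$$

A *weighting* is a probability measure $\lambda$ on $[0,1]$ with $m_\lambda:=\int\alpha\,d\lambda>0$. Let $\mathcal L=\int\mathcal L_\alpha\,d\lambda$, and let $\mathcal L^n$ be its empirical version on $n$ observations. A point mass gives fixed-scale score matching. A uniform measure on $[\alpha_0,1]$ gives path-integrated score matching. Note that $\mathcal L(0,\nu)=0$.

### 2.3 Likelihood and EM

Since $\ell_\alpha=\frac12A^2-\partial_\alpha\mathbb E_\xi\log\cosh(AY+\nu)$,
$$\int_0^1\ell_\alpha\,d\alpha=\tfrac12A^2+\log\cosh\nu-\log\cosh(Ay+\nu).$$
Thus the uniform weighting on $[0,1]$ gives the negative log-likelihood, up to a constant. This is the likelihood bridge of Chewi et al. (2025) and Luo and Hashemi (2026). Population EM is
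$$\theta^+=\mathbb E[\mathbf xy\tanh(Ay+\nu)],\qquad\tanh\nu^+=\mathbb E\tanh(Ay+\nu).$$
Empirical EM uses sample averages and multiplies the first update by $\Sigma_n^{-1}$, where $\Sigma_n=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$. In statements about EM, $\lambda$ is uniform on $[0,1]$.

### 2.4 Notation for Critical Points

A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. A point of a polytope is *second-order stationary* if no feasible direction has a negative derivative and the Hessian is positive semidefinite along the smallest face containing the point. Every local minimizer is second-order stationary.

## 3 Landscapes at Every Noise Level

**Main Theorem 3.1 (Critical Points of the Symmetric Model).** For every $\theta^*\ne0$, every $\nu^*\in\mathbb R$ and every weighting, the following hold.

1. The global minimizers of $\mathcal L$ are $\pm\vartheta^*$, and the Hessian is positive definite there.
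2. Every other critical point with $\theta\ne0$ is a strict saddle, and its $\theta$ is not parallel to $\theta^*$.
3. The origin is a strict saddle. If $\nu^*\ne0$, it is the only critical point with $\theta=0$.

*Proof sketch.* When $\theta$ is parallel to $\theta^*$, the denoising error is a covariate times a function of one scalar. This function has at most one zero and does not depend on $\alpha$. Otherwise, we rotate $\theta$ at fixed norm and use strict concavity in $c$. See Appendix B.

**Remark (Blindness and exact balance).** Luo and Hashemi (2026) showed that the fixed-scale gradient in $\nu$ tends to zero at high signal-to-noise ratio. By Main Theorem 3.1, this creates no local minimum with $\theta\ne0$. The condition $\nu^*\ne0$ in part 3 is necessary. If $\nu^*=0$, every point $(0,\nu)$ is critical, and it is a non-strict local minimum when $\tau^2>6m_\lambda t^2(1-\tau^2)$.

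## 4 Global Convergence of EM and Gradient Descent

**Main Theorem 4.1 (Population Convergence).** In each of the following cases, the iterates converge to $\vartheta^*$ or $-\vartheta^*$, eventually at a linear rate.

1. EM is started at $\nu_0=0$ and any $\theta_0$ with $\langle\theta_0,\theta^*\rangle\ne0$.
2. $\nu^*\ne0$, and EM is started at almost any point.
3. $\nu^*\ne0$, and gradient descent on $\mathcal L$ is started at almost any point with $\|\theta_0\|\le R$, with step size $\eta\le\eta_0(R,t,\nu^*,\lambda)$.

If $\nu^*=0$, parts 2 and 3 hold for almost every start with $\mathcal L(\vartheta_0)<0$.

**Main Theorem 4.2 (Finite-Sample Convergence).** Fix $t$, $\nu^*$, $\lambda$ and $\delta\in(0,1)$. Run empirical EM, or gradient descent on $\mathcal L^n$ with a sufficiently small fixed step size. There is a constant $C$, independent of $d$ and $n$, with the following property. Suppose that
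$$n\ge Cd\log^3(2d),\qquad\vartheta_0\sim\mathcal N(0,\varsigma^2I_{d+1}),\qquad0<\varsigma\le(2d)^{-C}.$$
Then, with probability at least $1-\delta$, the loss $\mathcal L^n$ has exactly two global minimizers $\pm\widehat\vartheta$, and
$$\|\widehat\vartheta-\vartheta^*\|\le C\sqrt{d/n}.$$
Moreover, for every $\epsilon\in(0,1)$, all iterates after time $C\log(1/(\varsigma\epsilon))$ are within $\epsilon$ of one of them.

*Proof sketch.* We first show that no mixing weight can tend to zero. Main Theorem 3.1 then identifies the limit. The empirical iterates leave the origin along its most unstable direction, which lies in the plane $\operatorname{span}(\theta^*)\times\mathbb R$. From there they follow a population trajectory to the truth. See Appendix C.

## 5 Any Number of Components

### 5.1 Mixtures on the Line

Let $\varphi_\beta$ be the density of $\mathcal N(\beta,1)$. For $\mu=\sum_i\pi_i\delta_{\beta_i}$, put $p_\mu=\sum_i\pi_i\varphi_{\beta_i}$. The posterior mean is $v_\mu(y)=y+p_\mu'(y)/p_\mu(y)$, and the score matching loss is
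$$\mathcal F(\mu;\mu^*)=\tfrac12\int(v_\mu-v_{\mu^*})^2p_{\mu^*}\,dy.$$
Diffusion only rescales the atoms, so this notation covers every level $\alpha>0$.

**Main Theorem 5.1 (No Spurious Minima on the Line).** Let $\mu^*$ have $k$ atoms. Fit $m\ge k$ components with free means and free positive weights. Every critical point of $\mathcal F$ either satisfies $\mu=\mu^*$ or is a strict saddle.

*Proof sketch.* If the fit has $r$ distinct atoms, criticality requires at least $2r-1$ sign changes of $v_\mu-v_{\mu^*}$. There are at most $r+k-2$. Hence $r<k$, and two fitted components coincide. A second count shows that splitting them lowers the loss. See Appendix D. Sign-change arguments for mixture likelihoods go back at least to Lindsay and Roeder (1993).

**Corollary 5.2 (Two Gaussians in Any Dimension).** Fit two identity-covariance Gaussians, with free means and positive weights, to a mixture of two distinct such Gaussians in $\mathbb R^d$. Every critical point of the score matching loss is exact or is a strict saddle.

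### 5.2 Arbitrary Mixtures in Any Dimension

Let $\beta_1^*,\dots,\beta_k^*\in\mathbb R^d$ be distinct. Let $u$ be a unit vector for which the numbers $\langle u,\beta_j^*\rangle$ are distinct. Almost every $u$ qualifies. For $R\ge1$, define $\mathcal J_R$ in one of two ways.

- **MLR.** For model (1), $\mathcal J_R$ is half the mean squared score error at level $\alpha=R^{-2}$, conditional on $\langle u,\mathbf x\rangle\ge R$.
- **Gaussian mixtures.** For data from $\sum_j\pi_j^*\mathcal N(\beta_j^*,I_d)$, diffuse the coordinates orthogonal to $u$ to level $R^{-2}$. Then $\mathcal J_R$ is half the mean squared score error of the diffused model.

Fix $B>\max_j\|\beta_j^*\|$ and an orthonormal basis containing $u$. In this basis, let
$$\mathcal P=\Big\{(\pi_i,\beta_i)_{i\le k}:\ \pi_i\ge\epsilon_0,\ \sum_i\pi_i=1,\ \|\beta_i\|_\infty\le B\Big\}.$$

**Main Theorem 5.3 (No Spurious Minima in Any Dimension).** For every sufficiently small $\epsilon_0>0$ there is $R_0$ with the following property. For all $R\ge R_0$, the second-order stationary points of $\mathcal J_R$ on $\mathcal P$ are exactly the $k!$ relabelings of the ground truth.

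*Proof sketch.* As $R$ grows, the loss approaches the univariate loss along $u$, which determines the weights and projected means. The next order determines the remaining coordinates through a nonsingular linear system. See Appendix D. Recovering a mixture from nearly parallel projections is an idea of Kalai et al. (2010).

**Remark (Scope).** Main Theorem 5.3 requires no symmetry, separation, linear independence or extra components. It is a statement about the population landscape. The threshold $R_0$ depends on the mixture and on $u$, and we give no bound on it.

## 6 Conclusions

For symmetric MLR with unknown weights, EM and score matching converge globally at every signal-to-noise ratio. For any number of components, score matching has no spurious minima on the line, and a modified objective has none on compact parameter sets in any dimension. We have not determined the landscape of the unmodified objectives for non-symmetric MLR. The dependence of our constants on the signal strength and the weights also remains open.

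# Appendices

Appendix A proves the sign-change lemmas. Appendices B, C and D prove the results of Sections 3, 4 and 5, respectively.

## A Auxiliary Lemmas on Sign Changes

**Lemma A.1 (Crossings of Posterior Means).** Let $\mu$ have $r$ atoms and $\tilde\mu$ have $k$ atoms. Then $v_\mu-v_{\tilde\mu}$ changes sign from negative to positive at most $r-1$ times, and from positive to negative at most $k-1$ times.

*Proof.* Sign changes persist under small perturbations. We may therefore assume that all $r+k$ atoms are distinct. We may also assume that the $r+k-2$ midpoints between consecutive atoms of the same measure are distinct.

Let $v,\tilde v$ be the posterior means at noise variance $s$, and let $V=s\,\partial_yv$ and $\tilde V=s\,\partial_y\tilde v$ be the posterior variances. Surround the midpoints by small disjoint closed intervals, and let $s\to0$. Outside these intervals, $v$ and $\tilde v$ converge uniformly to the nearest atoms, so $v\ne\tilde v$.

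Consider the interval around the midpoint of consecutive atoms $\beta<\beta'$ of $\mu$. There, uniformly, $\tilde v$ tends to one atom $\tilde\beta$, $\tilde V\to0$, and
$$V=(v-\beta)(\beta'-v)+o(1).$$
For small $s$, a zero of $v-\tilde v$ requires $\beta<\tilde\beta<\beta'$, and then $V>\tilde V$ at that zero. Hence the interval contains at most one zero, which is an upward crossing. By symmetry, each midpoint of $\tilde\mu$ contributes at most one downward crossing. This proves the claim at some small variance $s_0$.

The scores $q=(v-y)/s$ and $\tilde q=(\tilde v-y)/s$ solve $\partial_sq=\frac12\partial_y^2q+\frac12\partial_y(q^2)$. Their difference $g$ therefore solves
$$\partial_sg=\tfrac12\partial_y^2g+\tfrac12\partial_y\big((q+\tilde q)g\big).$$
For large $|y|$, its sign is fixed for all $s\in[s_0,1]$, because $v$ and $\tilde v$ approach distinct extreme atoms.

Sturm's theorem (Angenent, 1988) applies to a linear, uniformly parabolic equation with smooth coefficients on a compact interval. It states that a solution which never vanishes at the endpoints has a nonincreasing number of zeros. So the total number of crossings does not increase. The number of upward crossings minus the number of downward crossings is fixed by the signs at infinity. Both bounds therefore hold at $s=1$. ∎

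**Lemma A.2 (An Aligned Function).** Let $W$ be an $N$-dimensional space of real-analytic functions on $\mathbb R$, each with at most $N-1$ sign changes. Let $\Delta\not\equiv0$ be analytic with at most $N-1$ sign changes. Then some $w\in W$ satisfies $w\Delta>0$ almost everywhere.

*Proof.* Jones and Karlovitz (1970) proved the following for such a space on a compact interval. Given $N-1$ interior points, some nonzero member is alternately nonnegative and nonpositive on the resulting subintervals. Apply this on $[-M,M+1]$, using the sign changes of $\Delta$ and placing any remaining points in $(M,M+1)$. Normalize the resulting function and take a subsequential limit as $M\to\infty$. This gives $w\ne0$ with $w\Delta\ge0$. Analyticity makes the inequality strict almost everywhere. ∎

## B Proof of the Landscape Theorem

**Lemma B.1 (Concavity in the Overlap).** For $\alpha>0$, fixed $\|\theta\|>0$ and fixed $\nu$, we have $\partial_c^2\mathcal L_\alpha<0$.

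*Proof.* Rescaling $\theta$ and $\theta^*$ by $\sqrt\alpha$ reduces the claim to $\alpha=1$. We condition on $Z=1$. The case $Z=-1$ replaces $c$ by $-c$.

**Step 1. A Gamma representation.** The pair $(A,y)$ is Gaussian, with variances $a=\|\theta\|^2$ and $b=1+t^2$ and covariance $c$. Put $r=\sqrt{ab}$, $\rho=c/r$ and $h=1/(2b)$. Since $c^2\le at^2$,
$$0<h\le(1-\rho^2)/2.$$
Let $G_1,G_2$ be independent $\operatorname{Gamma}(1/2,1)$ variables, and let $S=G_1+G_2$. Then $Ay$ has the law of
$$z=(r+c)G_1-(r-c)G_2=cS+r(G_1-G_2).\tag{4}$$

Let $H(r,c)=\mathbb E\log\cosh(z+\nu)$. Scaling gives $\mathbb E[AyT]=(r\partial_r+c\partial_c)H$. Differentiating in the variance $b$ gives $\mathbb E[A^2T']=2\partial_bH=2hr\partial_rH$. By (2),
$$-\partial_c^2\,\mathbb E[\ell_1\mid Z=1]=\big(2+c\partial_c+(1-h)r\partial_r\big)\mathbb E\big[S^2\operatorname{sech}^2(z+\nu)\big].\tag{5}$$

The first-order operator in (5) dilates $r+c$ and $r-c$ at the rates
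$$\kappa_1=1-\frac h{1+\rho},\qquad\kappa_2=1-\frac h{1-\rho}.$$
Gamma integration by parts reads $\mathbb E[\phi\,G_i\partial_if]=\mathbb E[((G_i-\frac12)\phi-G_i\partial_i\phi)f]$. It shows that (5) equals $\mathbb E[W\operatorname{sech}^2(z+\nu)]$, where
$$W=\big(2-\tfrac12(\kappa_1+\kappa_2)\big)S^2+(\kappa_1G_1+\kappa_2G_2)S(S-2).$$
It suffices to prove $\mathbb E[W\mid z]>0$. Since $W$ is affine in $h$, we check only $h=0$ and $h=(1-\rho^2)/2$.

**Step 2. The conditional law.** On $\{\pm z>0\}$, introduce $\omega,\zeta>0$ and $C=\cosh\zeta$ through
$$G_1=\tfrac12(1-\rho)\omega(C\pm1),\qquad G_2=\tfrac12(1+\rho)\omega(C\mp1).$$
Put $q=\pm\rho$ and $X=C-q$. Then $|z|=r(1-\rho^2)\omega$ and $S=\omega X$. The Jacobian and $\sqrt{G_1G_2}$ are both constant multiples of $\omega\sinh\zeta$. Given $z$, the density of $\zeta$ is therefore proportional to $e^{-\omega\cosh\zeta}$. Write $\mathbb E_z$ for this conditional expectation. For the functions below, which satisfy $\phi(0)=0$,
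$$\omega\,\mathbb E_z[\phi(\zeta)\sinh\zeta]=\mathbb E_z[\phi'(\zeta)].\tag{6}$$

**Step 3. The case $h=0$.** Here $W=\omega^2(\omega X^3-X^2)$. By (6), it suffices to show that $\phi=\int_0^\zeta X^2$ satisfies $\phi\sinh\zeta<X^3$.

If $q\ge0$, then $\phi\le X(\sinh\zeta-q\zeta)$. Also,
$$X^2-\sinh\zeta\,(\sinh\zeta-q\zeta)=1+q^2-q(2C-\zeta\sinh\zeta)\ge(1-q)^2>0,$$
because $2C-\zeta\sinh\zeta$ decreases from $2$. If $q<0$, then
$$\phi=\tfrac12(C\sinh\zeta+\zeta)+2|q|\sinh\zeta+q^2\zeta\le(C+3|q|)\sinh\zeta.$$
Hence $\phi\sinh\zeta<C^3+3|q|C^2\le X^3$.

**Step 4. The case $h=(1-\rho^2)/2$.** Here $\kappa_1+\kappa_2=1$ and $\kappa_1G_1+\kappa_2G_2=(1-q^2)\omega C/2$. Thus
$$2W/\omega^2=3X^2+(1-q^2)(\omega CX^2-2CX).$$
With $\psi=(3-q^2)C/4-q/2$, expansion gives
$$CX^2-\psi\sinh^2\zeta=\tfrac18\big[(1-q)^2(C+1)^3+(1+q)^2(C-1)^3\big]\ge0.$$
Applying (6) with $\phi=\psi\sinh\zeta$ yields $2\mathbb E_zW/\omega^2\ge\mathbb E_zP(C)$, where
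$$P(C)=\tfrac12(5+q^4)C^2-\tfrac32q(3+q^2)C+\tfrac14(16q^2-q^4-3).$$
This quadratic is convex, and
$$P(1)=\tfrac14(1-q)^2(q^2-4q+7)>0,\qquad P'(1)=\tfrac12(1-q)(10+q+q^2-2q^3)>0.$$
So $P>0$ on $[1,\infty)$. ∎

*Proof of Main Theorem 3.1.*

**Step 1. Parallel parameters.** Let $e=\theta^*/t$ and $\theta=se$. By the joint sign symmetry, assume $s>0$. Put $g=\langle e,\mathbf x\rangle$ and $z=gY$. Then $AT-A^*T^*=g\Delta(z)$, where
$$\Delta(z)=s\tanh(sz+\nu)-t\tanh(tz+\nu^*).$$
By (3), $\mathcal L$ is a constant plus $\frac12\int\Delta^2\,d\mathsf m$. The measure $\mathsf m$ has full support and does not depend on $(s,\nu)$. Moreover,
$$\partial_\nu\Delta=sT',\qquad\partial_s\Delta=T'f(z),\qquad f(z)=sz+\tfrac12\sinh(2sz+2\nu),$$
and $f$ is strictly increasing.

If $s=t$, then $\partial_\nu\mathcal L$ has the sign of $\nu-\nu^*$. Suppose $s\ne t$. The limits of $\Delta$ at $\pm\infty$ have opposite signs, and $\Delta'=s^2-t^2$ at every zero. So $\Delta$ has exactly one zero $z_0$. The product $\Delta(z)T'(f(z)-f(z_0))$ has the sign of $s-t$ for all $z\ne z_0$. Consequently,
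$$\big(\partial_s-s^{-1}f(z_0)\partial_\nu\big)\mathcal L\ne0.$$
The only critical points with nonzero parallel $\theta$ are therefore $\pm\vartheta^*$.

**Step 2. Nonparallel parameters.** At such a critical point, rotate $\theta$ toward $\theta^*$ at fixed norm. Then $\dot c\ne0$, so criticality gives $\partial_c\mathcal L=0$. The second derivative along the rotation is $\dot c^2\,\partial_c^2\mathcal L$, which is negative by Lemma B.1.

**Step 3. The line $\theta=0$.** Expanding (2) gives
$$\mathcal L=-\tau\tau^*c+\tfrac12\tau^2\|\theta\|^2-m_\lambda(1-\tau^2)(t^2\|\theta\|^2+2c^2)+O(\|\theta\|^3).\tag{7}$$
This proves part 3 and the remark after the theorem.

**Step 4. The ground truth.** By (3), $\pm\vartheta^*$ are global minimizers, and their loss is negative. Steps 1–3 exclude any others. The Hessian form at $\vartheta^*$ is
$$\int\mathbb E\big[\langle\dot\theta,\mathbf x\rangle(T+AYT')+\dot\nu AT'\big]^2d\lambda.$$
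If it vanishes, letting $Y\to\infty$ gives $\dot\theta=0$, and then $\dot\nu=0$. ∎

## C Proofs of Global Convergence

**Lemma C.1 (Repulsion from Extreme Weights).** Suppose $\tau^*\ne0$, $\theta_j\to\tau^*\theta^*$ and $\nu_j\to+\infty$. Then $\partial_\nu\mathcal L(\theta_j,\nu_j)>0$ for all large $j$.

*Proof.* Write $A^*=\gamma A+A_\perp$, where $A_\perp$ is independent of $A$ and has variance $\sigma^2$. Differentiate (3) and integrate by parts in $A_\perp$:
$$\partial_\nu\mathcal L_\alpha=\mathbb E\big[A^2T'\big((1+2\alpha\sigma^2)T-\gamma Z\big)\big].$$
Along the sequence, $\gamma\to1/\tau^*$ and $\sigma\to0$. Also $e^{2\nu}T'/4\le e^{-2AY}$, and the ratio of the two sides tends to one.

On $\{Z\tau^*<0\}$ the integrand is eventually nonnegative, so Fatou's lemma applies. On $\{Z\tau^*>0\}$, eventually
$$\mathbb E[e^{-2AY}\mid A,Z]=\exp\big(-2\alpha A^2(|\gamma|-1-\alpha\sigma^2)\big)\le1.$$
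There the dominating functions $CA^2e^{-2AY}$ converge together with their integrals, so generalized dominated convergence applies. With $A=\tau^*A^*$ and $U=1-Z/\tau^*$, we obtain
$$\liminf_j\tfrac14e^{2\nu_j}\partial_\nu\mathcal L\ge\int\mathbb E\big[A^2Ue^{2\alpha A^2U}\big]d\lambda.$$
The variable $U$ has mean zero and is independent of $A$. Since $U(e^{sU}-1)>0$ for $s>0$, the right side is positive. ∎

*Proof of Main Theorem 4.1.* Let $\Phi$ be the update map.

**Step 1. Descent.** For EM, write $\mathcal L=\Psi-\mathcal H$, where
$$\Psi=\tfrac12\|\theta\|^2+\log\cosh\nu,\qquad\mathcal H=\mathbb E\log\cosh(Ay+\nu).$$
The update is $\nabla\Psi(\vartheta^+)=\nabla\mathcal H(\vartheta)$. Both functions have positive definite Hessians, and $\nabla\Psi$ is 1-Lipschitz. Hence $D\Phi$ is nonsingular and
$$\mathcal L(\vartheta)-\mathcal L(\vartheta^+)\ge\Psi(\vartheta)-\Psi(\vartheta^+)-\langle\nabla\Psi(\vartheta^+),\vartheta-\vartheta^+\rangle\ge\tfrac12\|\nabla\mathcal L(\vartheta)\|^2.$$
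Also $\|\theta^+\|^2\le1+t^2$.

For gradient descent, (2) gives
$$\min(\alpha,\tfrac12)A^2-|Ay|\le\ell_\alpha\le A^2+|Ay|.\tag{8}$$
Thus $\theta$ is bounded on sublevel sets. The gradient and Hessian are bounded for bounded $\theta$, uniformly in $\nu$. For small $\eta$, the matrix $D\Phi$ is therefore nonsingular, and each step lowers the loss by at least $\eta\|\nabla\mathcal L\|^2/2$.

For both methods, $\nabla\mathcal L(\vartheta_j)\to0$, and $\nu_{j+1}-\nu_j$ has the sign of $-\partial_\nu\mathcal L(\vartheta_j)$.

**Step 2. Boundedness.** Suppose $\nu_j$ is unbounded above. Since $\Phi$ is continuous, there is a subsequence with $\nu_{j+1}>\nu_j\to\infty$. By (3), $\nabla_\theta\mathcal L\to\theta-\tau^*\theta^*$ as $\nu\to\infty$, uniformly for bounded $\theta$. Hence $\theta_j\to\tau^*\theta^*$ along the subsequence. If $\tau^*\ne0$, this contradicts Lemma C.1. If $\tau^*=0$, it gives $\mathcal L(\vartheta_j)\to0$, which contradicts a negative initial loss. Symmetry bounds $\nu_j$ from below.

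**Step 3. Limits.** The loss is analytic on $\{\theta\ne0\}$. Indeed, (2) is holomorphic in $\nu$ for $|\operatorname{Im}\nu|<1$, with polynomial bounds uniform in $\alpha$. The parameter $\theta$ enters only through the nonsingular Gaussian densities of $(A,y)$ given $Z$.

A bounded sequence with sufficient decrease, and with steps comparable to the gradient, converges if the objective is analytic near one of its limit points (Attouch et al., 2013, Theorem 2.9). Our limit points are critical, and the only possible one with $\theta=0$ is the origin. So the iterates converge to a critical point.

At a critical point, $D\Phi=I-P^{-1}\nabla^2\mathcal L$, with $P=\nabla^2\Psi$ for EM and $P=I/\eta$ for gradient descent. Strict saddles are thus unstable fixed points. For a $C^1$ map with nonsingular derivative, the starts that converge to unstable fixed points have measure zero (Lee et al., 2019). Main Theorem 3.1 now proves parts 2 and 3 and their balanced version. At the truth, $0\prec\nabla^2\mathcal L\preceq P$. So $\Phi$ is locally a contraction in the $P$-norm, which gives the linear rate.

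**Step 4. Equal initial weights.** By the sign symmetries, assume $\tau^*\ge0$ and $c_0>0$. Regard $\mathcal H$ as a function of $(\|\theta\|^2,c,\nu)$. Then
$$\theta^+=\mathbb E[y^2T']\,\theta+(\partial_c\mathcal H)\,\theta^*.$$
In the notation of (4), let $N(s)=\mathbb E[\tanh(s+r(G_1-G_2))\mid S]$. This function is odd and strictly increasing. For $c>0$ and $\nu\ge0$,
$$\partial_c\mathcal H=\mathbb E\big[S\big(\pi_1^*N(cS+\nu)+\pi_2^*N(cS-\nu)\big)\big]>0,$$
$$\tau^+=\mathbb E\big[\pi_1^*N(cS+\nu)-\pi_2^*N(cS-\nu)\big]\ge0.$$
So the region $\{c>0,\nu\ge0\}$ is invariant, and the angle between $\theta_j$ and $\theta^*$ does not increase.

If $\tau^*=0$, then $\nu_j\equiv0$, so the iterates are bounded and converge in this case too. The limit is not the origin, because $\mathbb E[y^2T']>1$ near it. At the limit, therefore, $c>0$ and $\partial_c\mathcal H>0$. The fixed-point equation makes $\theta$ parallel to $\theta^*$, and Main Theorem 3.1 identifies the limit. ∎

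*Proof of Main Theorem 4.2.* The population loss depends only on $(\|\theta\|,c,\nu)$, so its constants below do not depend on $d$. Let $\Phi_n$ be the empirical update. Both $\Phi$ and $\Phi_n$ fix the origin. We prove the theorem with failure probability a fixed multiple of $\delta$, which suffices.

**Step 1. Uniform approximation.** Fix $R$ and $\epsilon'>0$. For large $C$, with probability at least $1-\delta$,
$$\sup_{\|\vartheta\|\le R}\big(\|\nabla^2\mathcal L^n-\nabla^2\mathcal L\|+\|D\Phi_n-D\Phi\|\big)+\sup_{\|\theta\|\le R,\ \nu\in\mathbb R}|\mathcal L^n-\mathcal L|\le\epsilon'.\tag{9}$$
We use a covering argument, as in Mei et al. (2018). Differentiating (2) bounds the Hessian form in a unit direction by
$$C_R(1+y^2)(1+A^2+\langle\dot\theta,\mathbf x\rangle^2).$$
Truncate at $y^2\le C'\log n$ and $\|\mathbf x\|\le n$. With high probability this affects no observation, and it changes the expectations by $O(1/n)$. The truncated forms have sub-exponential norm $O(\log n)$ and Lipschitz constants polynomial in $n$. Nets of size $e^{O(d\log n)}$ and Bernstein's inequality give error $O(\sqrt{d\log^3n/n})$.

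The same argument applies to the values, by (8), for $|\nu|\le n^3$. Beyond that range the values are within $O(1/n)$ of their limits. For EM, the bound on $D\Phi_n$ also uses $\|\Sigma_n-I\|=O(\sqrt{d/n})$ and the fact that $|\partial_\nu\mathcal H|$ stays away from one on the ball.

**Step 2. Escape from the origin.** Let $J=D\Phi(0)=I-\eta\nabla^2\mathcal L(0)$, with $\eta=1$ for EM. Its eigenvalues are positive. By (7), the largest satisfies $\Lambda_1\ge1+6\eta m_\lambda t^2$. Its unit eigenvector $w$ lies in the plane $\Pi=\operatorname{span}(\theta^*)\times\mathbb R$. All other eigenvalues are at most $\Lambda_2=1+2\eta m_\lambda t^2$. Choose $\Lambda_2<\Lambda_-<\Lambda_+<\Lambda_1$.

Write $\vartheta=pw+\vartheta'$ with $\vartheta'\perp w$. Choose $\kappa\le1$ so that $\nabla^2\mathcal L(0)$ is negative on the cone $\mathcal C=\{\|\vartheta'\|\le\kappa|p|\}$. Choose $r$ and $\epsilon'$ small. Then $\mathcal L<0$ at the nonzero points of $\mathcal C$ in the ball of radius $r$. In that ball, $\Phi_n(\vartheta)-\Phi_n(\tilde\vartheta)=M(\vartheta-\tilde\vartheta)$, where $M$ is close enough to $J$ that:

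- $\|M\|\le2\Lambda_1$;
- $M$ preserves $\mathcal C$ and multiplies $|p|$ there by at least $\Lambda_+$;
- outside $\mathcal C$, $M$ multiplies $\|\vartheta'\|$ by at most $\Lambda_-$.

Let $N=\lceil C_1\log(2d)\rceil$. With probability at least $1-\delta$, we have $\|\vartheta_0\|\le\rho:=K\varsigma\sqrt d$, where $K=K(\delta)$. For large $C$, all such trajectories stay in the ball for $2N$ steps.

We compare two trajectories, following Jin et al. (2017). If their starts differ by $hw$, their values of $p_N$ differ by at least $\Lambda_+^N|h|$. On each line parallel to $w$, the starts with $|p_N|\le\Lambda_-^N\rho/\kappa$ therefore lie in an interval of length
$$2(\Lambda_-/\Lambda_+)^N\rho/\kappa\le\delta\varsigma,$$
provided $C_1$ is large. These starts have probability at most $\delta$. Every other trajectory is in $\mathcal C$ at time $N$ and leaves the ball within $O(\log(1/\varsigma))$ steps.

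**Step 3. Following the population trajectory.** The map $\Phi$ preserves $\Pi$. For small $r$, it multiplies the distance to $\Pi$ by at most $\Lambda_-$ in the ball. By (9), the ratio $\varrho_j=\operatorname{dist}(\vartheta_j,\Pi)/|p_j|$ satisfies
$$\varrho_N\le1,\qquad\varrho_{j+1}\le(\Lambda_-/\Lambda_+)\varrho_j+2\epsilon'.$$
For large $C_1$ and small $\epsilon'$, the last iterate before the exit is thus arbitrarily close to the compact set
$$\mathcal K=\{\vartheta\in\Pi\cap\mathcal C:\ r/(4\Lambda_1)\le\|\vartheta\|\le r\}.$$

Population trajectories from $\mathcal K$ stay in $\Pi$ and have negative loss. They converge by the preceding proof, and Main Theorem 3.1 makes their limits $\pm\vartheta^*$. By compactness, they enter any fixed contraction neighborhood of the truth within a bounded number of steps. Choose $R$ to contain these trajectories, and then choose $\epsilon'$ and $C_1$. By (9), the empirical trajectory enters that neighborhood as well.

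**Step 4. The empirical optimum.** By (9), $\Phi_n$ is a contraction of that neighborhood into itself, and $\mathcal L^n$ is strongly convex there. The iterates converge linearly to a fixed point, which we write as $\pm\widehat\vartheta$, with $\|\widehat\vartheta-\vartheta^*\|\le C'\|\nabla\mathcal L^n(\vartheta^*)\|$. This gradient has mean zero and second moment $O(d/n)$. Markov's inequality gives the error bound.

By (8), with high probability all global minimizers have $\|\theta\|\le R$, if $R$ is large. By (3), $\mathcal L$ extends continuously to $\nu=\pm\infty$ and exceeds its minimum there. The value bound in (9) therefore puts every global minimizer in one of the two neighborhoods. The global minimizers are $\pm\widehat\vartheta$. ∎

## D Proofs for Any Number of Components

Write $p=p_\mu$, $p^*=p_{\mu^*}$ and $\Delta=v_\mu-v_{\mu^*}$. A perturbation $f$ of $p$ changes $v_\mu$ by $(f/p)'$ to first order. The first variation of $\mathcal F$ is therefore
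$$D(\beta)=\int\Delta\,(\varphi_\beta/p)'\,p^*\,dy.$$
For $\mu\ne\mu^*$, it satisfies
$$\int D\,d\mu=0,\qquad\int D\,d\mu^*=-\int\Delta^2(p^*)^2/p\,dy<0.\tag{10}$$
Suppose that the atoms of $\mu^*$ lie in $(-B,B)$. Call a measure $\mu$ on $[-B,B]$ *stationary* if $D=0$ at its atoms, $D'=0$ at its interior atoms, and $\pm D'(\pm B)\le0$ at its boundary atoms.

**Proposition D.1.** Let $\mu\ne\mu^*$ be stationary with $r$ distinct atoms. Then $r<k$ and all atoms are interior. Moreover, $D<0$ off the atoms and $D''<0$ at each atom.

*Proof.* Let $W_0$ consist of the functions $(f/p)'$ with
$$f=\sum_{i\le r}\big(a_i\varphi_{\beta_i}+b_i\partial_\beta\varphi_{\beta_i}\big).$$
These $f$ form a space of dimension $2r$ that contains $p$, so $\dim W_0=2r-1$. Each member of $W_0$ is a pointwise limit of $(v_{\mu_\epsilon}-v_\mu)/\epsilon$, where $\mu_\epsilon$ has $r$ atoms. By Lemma A.1, it has at most $2r-2$ sign changes.

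Suppose that $r\ge k$, or that some atom is on the boundary. In the second case, $\Delta(+\infty)>0$ or $\Delta(-\infty)<0$. In either case, Lemma A.1 gives $\Delta$ at most $2r-2$ sign changes. Lemma A.2 supplies $w\in W_0$ with $w\Delta>0$ almost everywhere. Hence
$$0<\int\Delta wp^*\,dy=\sum_i\big(a_iD(\beta_i)+b_iD'(\beta_i)\big).$$
The limits of $w$ at $\pm\infty$ are the ratios $b_i/\pi_i$ of the extreme atoms. So $b_i\ge0$ for an atom at $B$, and $b_i\le0$ for an atom at $-B$. Stationarity makes the sum nonpositive, a contradiction.

Now enlarge $W_0$ by one function $(f_0/p)'$. Take $f_0=\varphi_\beta$ for a point $\beta$ that is not an atom, or $f_0=\partial_\beta^2\varphi_{\beta_i}$ for an atom. The new space has dimension $2r$. Up to sign, each member is a limit as above with at most $r+1$ atoms, obtained by adding or splitting an atom. It thus has at most $2r-1$ sign changes. By Lemma A.1, so does $\Delta$.

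By Lemma A.2, $\Delta$ is not orthogonal to the enlarged space in $L^2(p^*)$. It is orthogonal to $W_0$. Hence $D\ne0$ off the atoms and $D''\ne0$ at the atoms. All zeros of $D$ are then double, so $D$ does not change sign. By (10), its sign is negative. ∎

We also need one second derivative. Move components $i$ and $j$ with velocities $1/\pi_i$ and $-1/\pi_j$, and put $f=\partial_\beta\varphi_{\beta_i}-\partial_\beta\varphi_{\beta_j}$. Differentiating twice gives
$$\ddot{\mathcal F}=\frac{D''(\beta_i)}{\pi_i}+\frac{D''(\beta_j)}{\pi_j}+\int\Big[\big((f/p)'\big)^2-\Delta\,(f^2/p^2)'\Big]p^*\,dy.\tag{11}$$

*Proof of Main Theorem 5.1.* At a critical point, $D'$ vanishes at all atoms, and $D$ has one common value there. This value is zero by (10). If $\mu\ne\mu^*$, Proposition D.1 with large $B$ gives $r<k\le m$. So two components coincide. For them, $f=0$ and (11) is negative. ∎

*Proof of Corollary 5.2.* Suppose first that the fitted means differ, and let $e$ be the unit vector along their difference. Their components orthogonal to $e$ have a common value $m_\perp$. Let $\bar\beta$ be the true mean, and let $\mu_e,\mu_e^*$ be the projected mixing measures. Decomposing the denoising error along $e$ shows that the loss is
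$$\mathcal F(\mu_e;\mu_e^*)+\tfrac12\|m_\perp-\bar\beta_\perp\|^2-\tfrac12s^2Q(s)+\text{const}.$$
Here $s=|\langle e,\beta_1^*-\beta_2^*\rangle|$, and $Q(s)$ is the variance of the posterior class probability in the projected truth. For $s>0$, the function $Q$ is positive. It is nondecreasing, because adding noise cannot increase the variance of a posterior mean.

At a critical point, $m_\perp=\bar\beta_\perp$, and Proposition D.1 gives $\mu_e=\mu_e^*$. In particular, $s>0$. The first two terms are at their minimum, so $s^2Q(s)$ is critical in $e$. This makes $e$ parallel to $\beta_1^*-\beta_2^*$, and the fit is exact.

If the fitted means coincide, criticality places them at $\bar\beta$. Main Theorem 5.1, applied on the line through the true means, shows that this point is a strict saddle. ∎

**Lemma D.2.** For all sufficiently small $\epsilon_0$, the second-order stationary points of $\mathcal F$ with $k$ components, under the constraints $\pi_i\ge\epsilon_0$ and $|\beta_i|\le B$, are the relabelings of the truth.

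*Proof.* Otherwise, take other such points along a sequence $\epsilon_0\to0$, and pass to a convergent subsequence. The functions $D$ and their derivatives converge uniformly on $[-B,B]$, because the density ratios involved are bounded by $Ce^{C|y|}$.

At each point of the sequence, $D(\beta_i)$ has a common value over the indices with $\pi_i>\epsilon_0$. It is at least that value for the remaining indices. By (10), the common value tends to zero. So the limiting measure $\mu$ is stationary, and in the limit $D(\beta_i)\ge0$ for all $k$ indices.

If $\mu=\mu^*$, then eventually no constraint is active, which contradicts Main Theorem 5.1. Otherwise, Proposition D.1 shows that every limiting $\beta_i$ is an interior atom of $\mu$, and that two of them coincide. For these two components, the integral in (11) tends to zero, while the other terms stay below a negative constant. This contradicts second-order stationarity. ∎

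*Proof of Main Theorem 5.3.* Fix $\epsilon_0<\min_j\pi_j^*$ as in Lemma D.2 for the projected truth. Let $a$ collect the weights and the projections $\langle u,\beta_i\rangle$. Let $b=(b_i)$ collect the orthogonal components.

**Step 1. Rescaling.** In both models,
$$\mathcal J_R(a,b)=\Gamma_R(a,b/R,b^*/R).$$
For Gaussian mixtures, $\Gamma_R$ is the ordinary score matching loss and does not depend on $R$. For MLR, $\Gamma_R(a,b,b^*)$ is the expectation of $\mathcal F$ with fitted atoms $\kappa\langle u,\beta_i\rangle+\langle b_i,\mathbf x\rangle$ and the corresponding true atoms. Here $\kappa=\langle u,\mathbf x\rangle/R$ is conditioned to be at least one, and it tends to one in every moment.

With the weights bounded below, all derivatives of $\mathcal F$ grow at most polynomially in the atoms. Hence $\Gamma_R$ converges to a smooth function $\Gamma$, locally uniformly with all derivatives. We have $\Gamma(a,0,0)=\mathcal F(a)$, the univariate loss.

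Each $\Gamma_R$ is even in $(b,b^*)$, so $\nabla_b\Gamma_R(a,0,0)=0$. By Taylor's formula, $\mathcal J_R\to\mathcal F$ in $C^2(\mathcal P)$, and
$$R^2\nabla_b\mathcal J_R\to G(a,b):=\Gamma_{bb}(a,0,0)\,b+\Gamma_{bb^*}(a,0,0)\,b^*\quad\text{in }C^1(\mathcal P).$$

**Step 2. Nondegeneracy.** An exact fit is critical, so $\nabla_b\Gamma(a^*,b,b)=0$ for all $b$. Differentiating gives $G(a^*,b)=Q(b-b^*)$, where $Q=\Gamma_{bb}(a^*,0,0)$.

The matrix $\nabla^2\mathcal F(a^*)$ is the Gram matrix of a basis of $W_0$, so it is positive definite. For MLR, $Q$ is its location block tensored with the identity. For Gaussian mixtures, the quadratic form of $Q$ is at least $\mathbb E\|\sum_i\psi_i\dot b_i\|^2$. Here the $\psi_i$ are the posterior class probabilities of the projected truth, which are linearly independent. In both cases $Q\succ0$.

**Step 3. Stationary points.** Take second-order stationary points along any sequence $R\to\infty$, and pass to a convergent subsequence. The limit of $a$ is second-order stationary for $\mathcal F$, because every constraint that is inactive at the limit is eventually inactive. By Lemma D.2, this limit is $a^*$ after relabeling.

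The first-order condition in $b$ gives $\langle Q(b-b^*),b^*-b\rangle\ge0$ at the limit. So the limit of $b$ is $b^*$.

Finally, the maps $(\nabla_a\mathcal J_R,R^2\nabla_b\mathcal J_R)$ converge in $C^1$ to $(\nabla\mathcal F,G)$. The derivative of this limit at the truth is block triangular and invertible. For large $R$, the maps are therefore injective on a fixed interior neighborhood of the truth. They vanish at the truth and at our stationary points, so these points eventually equal the truth.

Conversely, each relabeling of the truth is a global minimizer. ∎
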